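\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\Hess}{\mathrm{Hess}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{Local Convergence of Score-Aware Policy-Gradient\\ using a Pathwise Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the local convergence theorem of Comte, Jonckheere, Sanders, and Senen-Cerda for policy-gradient methods with a score-aware gradient estimator (SAGE). The theorem allows a countable state space, unbounded rewards, unstable policies, and a manifold of maximizers. We treat the algorithm as exact gradient ascent with arbitrary additive errors. One telescoping inequality then controls every way of leaving a ball around a maximizer, and the only probabilistic input is a mean-square bound on the estimator, which we derive directly from the assumptions. No bias estimate, tubular neighborhood, or Markov chain concentration theorem is used. The argument also gives a sharper bound, in which the escape probability is controlled uniformly in time over the whole range of step and batch sizes. Finally, an example shows that the order of quantifiers in the published statement needs a small correction.
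\end{abstract}

\section{Introduction}

Policy-gradient methods tune a parametrized policy by stochastic gradient ascent (SGA). Their analysis is delicate in queueing systems, where the state space is infinite, some policies are unstable, and the system cannot be restarted between updates. \citet{CJSS25} introduced score-aware gradient estimators (SAGEs) for Markov decision processes (MDPs) whose stationary laws form an exponential family. Their main result, Theorem~2 in that paper, bounds the probability that SGA with a SAGE, started near a manifold $\cM$ of maximizers, is $\epsilon$-suboptimal after $m$ updates.

Their proof adapts that of \citet{FGJ20}. It bounds the bias and the variance of the estimator separately, and runs an induction on the squared distance to $\cM$ in which the bias enters as a cross term. It then treats normal and tangential exits from a tubular neighborhood by different arguments, one of which requires truncating the Lyapunov function.

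This paper makes three contributions:
\begin{itemize}
\item We prove the same inequality under the same assumptions (Theorem~\ref{thm:main}) from two lemmas: an exact gradient step contracts the distance to $\cM$, and the mean-square error of a SAGE is at most a constant divided by the batch size. Both lemmas are proved here using only textbook analysis and probability.
\item We obtain along the way a sharper bound (Proposition~\ref{prop:explicit}), which stays informative for large $m$ in a range of exponents where the original bound diverges.
\item We clarify how the constants depend on the exponents of the step and batch sizes. Read literally, the published statement makes all constants uniform in these exponents, and this is false (Proposition~\ref{prop:example}). The published proof lets the initial neighborhood depend on them. We prove that version, and also the version in which only the multiplicative constant depends on them.
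\end{itemize}

\subsection{Why the Bias Can Be Ignored}

At epoch $k$, the step size is of order $\alpha k^{-\sigma}$ and the batch size is of order $\ell k^{\sigma/2+\kappa}$, where $\sigma>2/3$ and $\sigma+\kappa>1$. The error in the $k$th update therefore has root mean square of order $\alpha \ell^{-1/2}k^{-5\sigma/4-\kappa/2}$. Our starting point is that
\begin{equation}\label{eq:exponent}
\frac{5\sigma}{4}+\frac{\kappa}{2}=\frac{3\sigma}{4}+\frac{\sigma+\kappa}{2}>\frac{1+\sigma+\kappa}{2}>1 .
\end{equation}
The errors are thus \emph{absolutely} summable. No cancellation between them is needed, so their conditional means play no role. Ignoring cancellation does weaken the estimate of the distance to $\cM$. We make up for this by using that the objective gap is quadratic in that distance, where the original proof uses a linear bound.

\section{Related Works}

We know of no other proof of the theorem of \citet{CJSS25}. Most of our tools have precedents, which we identify here.

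\subsection{Gradient Methods Near Nonisolated Optima}

The contraction in Lemma~\ref{lem:contraction} is due to \citet{FGJ20}, for $C^3$ objectives. Its perturbed form \eqref{eq:pathwise} also appears in their work and in \citet[Appendix~C.6]{CJSS25}, where it serves to bound normal exits. Our observation is that, because of \eqref{eq:exponent}, this inequality can carry the whole proof. The underlying Hessian assumption is the Morse--Bott condition, which for $C^2$ functions is equivalent to a local Polyak--{\L}ojasiewicz inequality \citep{RB23}.

Viewing a method with growing batches as a gradient method with errors is an idea we take from \citet{FS12}; see also \citet{So13}. Trapping the iterates by bounding the length of their path goes back to {\L}ojasiewicz. See \citet{AMA05} for descent methods and \citet{FGP15} for summable errors.

More recent local analyses of stochastic gradient methods \citep{WKAD24,KK26} assume unbiased gradient estimates. \citet{Kar26} allow Markovian noise, but under a global Polyak--{\L}ojasiewicz inequality and for a uniformly ergodic chain whose kernel does not depend on the iterate. These results do not cover the present setting.

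\subsection{Gradient Estimation from Markovian Data}

The estimator and the identity \eqref{eq:gradient} are due to \citet{CJSS25}. To control the estimator, they invoke second- and fourth-moment inequalities of \citet{FM03}. We need only a variance bound, which we deduce from a direct mixing estimate. That estimate is a form of Harris' theorem \citep{HM11}, and our use of the Cauchy--Schwarz inequality with the square root of a Lyapunov function is in the spirit of \citet{HMS11}. We propagate the drift inequality across epochs much as \citet{AFM17} and \citet{CJSS25} do.

\section{Problem Formulation}

We adopt the setting of \citet{CJSS25} and keep their numbering of the assumptions.

\subsection{Basic Notation}

We write $|\cdot|$ for the Euclidean norm and the induced operator norm, and $\|X\|_2=\E[|X|^2]^{1/2}$ for a random vector $X$. For a distribution $p$, a kernel $P$, and a function $g$ on a countable set, we let $p[g]=\sum_y p(y)g(y)$ and $Pg(y)=\sum_{y'}P(y,y')g(y')$.

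\subsection{Markov Decision Process and Optimality Criterion}

The MDP has countable state and action spaces $\cS$ and $\cA$, transition probabilities $P(s'|s,a)$, and a reward function $r$ on $\cY=\cS\times\cA$. The policy $\pi(a|s,\theta)$ is positive and differentiable in $\theta\in\R^n$. For fixed $\theta$, the state--action pairs form a Markov chain on $\cY$ with kernel
\[
P_\theta\bigl((s,a),(s',a')\bigr)=P(s'|s,a)\,\pi(a'|s',\theta).
\]

\begin{assumption}\label{a:markov}
For all $\theta$ in an open set $\Omega\subseteq\R^n$, the chain of states is irreducible and positive recurrent.
\end{assumption}

Let $p(\cdot|\theta)$ be its stationary law, and let $p_\theta(s,a)=p(s|\theta)\pi(a|s,\theta)$.

\begin{assumption}\label{a:reward}
For $\theta\in\Omega$, the score $\nabla\log p(s|\theta)$ exists, and $r$, $r\nabla\log p$, and $r\nabla\log\pi$ are $p_\theta$-integrable.
\end{assumption}

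The objective is the average reward $J(\theta)=p_\theta[r]$. We set $J^\star=\sup_\Omega J$ and $\cM=\{\theta\in\Omega:J(\theta)=J^\star\}$. The values assigned to $J$ outside $\Omega$ do not matter below.

\subsection{Learning Algorithm}

The initial state $S_0$ is fixed, and the initial parameter $\Theta_0$ may be random. Epoch $k\ge0$ consists of the $N_k=t_{k+1}-t_k$ times $t_k\le t<t_{k+1}$, where $t_0=0$. During this epoch, the action $A_t$ is drawn from $\pi(\cdot|S_t,\Theta_k)$, and we write $Y_t=(S_t,A_t)$. The state is never reset. At the end of the epoch, a gradient estimate $H_k$ is computed and
\begin{equation}\label{eq:update}
\Theta_{k+1}=\Theta_k+\alpha_kH_k .
\end{equation}
The step sizes and the deterministic batch sizes satisfy
\begin{equation}\label{eq:schedule}
\alpha_k=\frac{\alpha}{(k+1)^\sigma},\qquad N_k\ge\frac{\ell}{2}\max(k,1)^{\beta},\qquad\text{where }\beta=\frac\sigma2+\kappa .
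\end{equation}
\citet{CJSS25} write $N_k=\ell k^\beta$, which has to be rounded and adjusted at $k=0$. Condition \eqref{eq:schedule} covers rounding in either direction, together with either a shift of the index or a first batch of size $\ell$.

\section{Score-Aware Gradient Estimator (SAGE)}

\begin{assumption}\label{a:product}
There are functions $\Phi:\cS\to\R_{>0}$ and $x:\cS\to\R^d$, and a differentiable function $\rho:\Omega\to\R^d_{>0}$, such that
\[
p(s|\theta)=\frac{\Phi(s)}{Z(\theta)}\exp\bigl(\log\rho(\theta)^\intercal x(s)\bigr),\qquad s\in\cS,\ \theta\in\Omega,
\]
where $Z(\theta)$ is the normalizing constant.
\end{assumption}

We regard $x$ as a function on $\cY$. Let $G_\theta$ be the Jacobian matrix of $\log\rho$ at $\theta$, and let
\[
f_\theta=(x-p_\theta[x])(r-p_\theta[r]),\qquad h_\theta(s,a)=r(s,a)\nabla\log\pi(a|s,\theta).
\]
The estimator is based on the identity
\begin{equation}\label{eq:gradient}
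\nabla J(\theta)=G_\theta^\intercal\, p_\theta[f_\theta]+p_\theta[h_\theta],
\end{equation}
which we verify near a maximizer in Appendix~\ref{app:prelim}. For a function $g$ on $\cY$, let $\langle g\rangle_k=N_k^{-1}\sum_{t=t_k}^{t_{k+1}-1}g(Y_t)$ be its average over epoch $k$. The SAGE is the empirical version of \eqref{eq:gradient}:
\begin{equation}\label{eq:sage}
H_k=G_{\Theta_k}^\intercal\overline C_k+\langle h_{\Theta_k}\rangle_k,\qquad
\overline C_k=\frac{N_k}{N_k-1}\bigl\langle (x-\langle x\rangle_k)(r-\langle r\rangle_k)\bigr\rangle_k .
\end{equation}

\section{A Local Convergence Result}

\subsection{Assumptions Pertaining to Convergence}

\begin{assumption}\label{a:drift}
There is a function $\cL:\cY\to[1,\infty)$ with the following property. Each point of $\cM$ has a neighborhood in $\Omega$ and constants $\lambda\in(0,1)$, $b,C>0$, and $v\ge16$ such that, for all $\theta$ in this neighborhood, $y,y'\in\cY$, and $t\ge1$,
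\[
P_\theta\cL^v(y)\le\lambda\cL^v(y)+b,\qquad |P_\theta^t(y,y')-p_\theta(y')|\le C\lambda^t\cL(y).
\]
\end{assumption}

\begin{assumption}\label{a:jacobian}
The matrices $G_\theta$, $\theta\in\Omega$, are bounded.
\end{assumption}

\begin{assumption}\label{a:growth}
The functions $|x|$, $|r|$, and $|h_\theta|$ are at most a constant times $\cL$, uniformly over $\theta$ in the neighborhood of Assumption~\ref{a:drift}.
\end{assumption}

\begin{assumption}\label{a:hessian}
There is an open set $U\subseteq\Omega$, on which $J$ is $C^2$, such that $\cM\cap U$ is a nonempty $C^2$-submanifold of dimension $\fn<n$, and $\Hess_\theta J$ has rank $n-\fn$ at each $\theta\in\cM\cap U$.
\end{assumption}

The $C^2$ regularity is implicit in the original Assumption~7 and is invoked explicitly in the original proof \citep[Appendix~C.2]{CJSS25}. As in that paper, let
\[
\cL^\star=\max\Bigl(\frac{b}{(1-\lambda)^2},\ \sup_{a\in\cA}\cL(S_0,a)^v\Bigr)\ge1 .
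\]
We take $\cL^\star$ to be finite, since \eqref{eq:main} below is trivial otherwise.

\subsection{Local Convergence Results}

Throughout, $(\Theta_k)$ follows \eqref{eq:update}, \eqref{eq:schedule}, and \eqref{eq:sage}, and $\Prb[\Theta_0\in V]>0$ for the neighborhood $V$ under consideration.

\begin{theorem}[{\citealp[Theorem~2]{CJSS25}}]\label{thm:main}
Let Assumptions~\ref{a:markov}--\ref{a:hessian} hold and let $\theta^\star\in\cM\cap U$. There are $c,\bar\alpha>0$ such that, for all $\alpha\in(0,\bar\alpha]$, $\bar\sigma<1$, and $\bar\kappa<\infty$, there are a neighborhood $V$ of $\theta^\star$ and $\ell_0\ge1$ for which
\begin{multline}\label{eq:main}
\Prb[J(\Theta_m)<J^\star-\epsilon\mid\Theta_0\in V]\\
\le c\Bigl(\epsilon^{-2}\cL^\star m^{-\sigma-\kappa}+\frac{m^{1-\sigma-\kappa}}{\ell}+\frac{\alpha^2}{\ell}+\alpha m^{-\kappa/2}+\frac{\alpha m^{1-(\sigma+\kappa)/2}}{\sqrt\ell}\Bigr)
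\end{multline}
whenever $\ell\ge\ell_0$, $\sigma\in(2/3,\bar\sigma]$, $\kappa\in[0,\bar\kappa]$, $\sigma+\kappa>1$, $\epsilon>0$, and $m\ge1$.

If $c$ is allowed to depend on $(\sigma,\kappa)$, then $V$ and $\ell_0$ can be chosen independently of $\bar\sigma$ and $\bar\kappa$.
\end{theorem}

Since $\bar\sigma$ and $\bar\kappa$ are arbitrary, every pair $(\sigma,\kappa)$ of the original theorem is covered, with one constant $c$. The published statement omits these two bounds, although its proof chooses the neighborhood in terms of $\sigma$ and $\kappa$ \citep[Appendix~C.4]{CJSS25}. Section~\ref{sec:example} shows that neither bound can be dropped from the first assertion.

We deduce the theorem from the following more explicit result.

\begin{proposition}\label{prop:explicit}
Under the same assumptions, there are a closed ball $B$ centered at $\theta^\star$ and constants $c_1,\mu,\bar\alpha,\delta_0>0$ with the following property. Let $\alpha\in(0,\bar\alpha]$, $\sigma\in(0,1)$, $\kappa\ge0$, $\ell\ge4\cL^\star$, and suppose that $|\Theta_0-\theta^\star|\le\delta\le\delta_0$ almost surely. Set
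\[
\tau=\inf\{k:\Theta_k\notin B\},\qquad \zeta_m=\sum_{k=1}^m k^{-5\sigma/4-\kappa/2},\qquad m_0=\Bigl\lceil\Bigl(\frac{2\beta}{\mu\alpha}\Bigr)^{1/(1-\sigma)}\Bigr\rceil .
\]
Then, for all $m\ge1$,
\begin{align}
\Prb[\tau\le m]&\le c_1\zeta_m^2\,\frac{\alpha^2}{\ell},\label{eq:escape}\\
\E\bigl[(J^\star-J(\Theta_m))\ind{\tau>m}\bigr]&\le c_1\Bigl(\delta^2+\frac1\ell\Bigr)\Bigl(\frac{m_0}{m}\Bigr)^{\beta}.\label{eq:rate}
\end{align}
\end{proposition}

By \eqref{eq:exponent}, the sequence $(\zeta_m)$ is bounded for every pair $(\sigma,\kappa)$ in Theorem~\ref{thm:main}. Hence the iterates remain in $B$ forever with probability $1-O(\alpha^2/\ell)$. In comparison, the last term of \eqref{eq:main} diverges with $m$ when $\sigma+\kappa<2$.

\subsection{Proof of Theorem~\ref{thm:main}}

Steps~1 and~2 state the two lemmas, which are proved in the appendix. Step~3 proves Proposition~\ref{prop:explicit}, and Step~4 deduces the theorem.

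\subsubsection{Preliminary Step: Notation}

Fix a closed ball $B'\subset U$ centered at $\theta^\star$ on which the bounds of Assumptions~\ref{a:drift} and~\ref{a:growth} hold. Define
\[
\Delta(\theta)=\min_{z\in\cM\cap B'}|\theta-z|,\qquad \eta_k=H_k-\nabla J(\Theta_k).
\]
The function $\Delta$ is $1$-Lipschitz on $\R^n$. The error $\eta_k$ is used only for $k<\tau$.

\subsubsection{Step 1: An Exact Gradient Step Contracts the Distance}

\begin{lemma}\label{lem:contraction}
There are $0<\mu<\Lambda$ and a closed ball $B$ in the interior of $B'$, with center $\theta^\star$ and radius $\fr>0$, such that for all $\theta\in B$ and $\gamma\in[0,1/\Lambda]$,
\[
\Delta\bigl(\theta+\gamma\nabla J(\theta)\bigr)\le(1-\mu\gamma)\Delta(\theta),\qquad
|\nabla J(\theta)|\le\Lambda\Delta(\theta),\qquad
J^\star-J(\theta)\le\frac\Lambda2\Delta(\theta)^2 .
\]
\end{lemma}

This fixes $B$ and $\mu$, and we set $\bar\alpha=1/\Lambda$. Because $\Delta$ is $1$-Lipschitz, every trajectory satisfies, for $k<\tau$,
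\begin{align}
\Delta(\Theta_{k+1})&\le(1-\mu\alpha_k)\Delta(\Theta_k)+\alpha_k|\eta_k|,\label{eq:pathwise}\\
|\Theta_{k+1}-\theta^\star|&\le|\Theta_k-\theta^\star|+\Lambda\alpha_k\Delta(\Theta_k)+\alpha_k|\eta_k|.\label{eq:displacement}
\end{align}

\subsubsection{Step 2: The Mean-Square Error Decreases with the Batch Size}

\begin{lemma}\label{lem:mse}
There is a constant $K$, independent of $\alpha$, $\sigma$, $\kappa$, $\ell$, and the initialization, such that for all $\ell\ge4\cL^\star$ and $k\ge0$,
\[
\bigl\|\eta_k\ind{\tau>k}\bigr\|_2\le K\ell^{-1/2}\max(k,1)^{-\beta/2}.
\]
\end{lemma}

The rest of the proof uses no other property of the estimator.

\subsubsection{Step 3: Escape Probability and Convergence Rate}

\emph{Proof of \eqref{eq:escape}.} Let
\[
\Psi(\theta)=|\theta-\theta^\star|+\frac\Lambda\mu\Delta(\theta),\qquad \delta_0=\frac{\fr}{2(1+\Lambda/\mu)} .
\]
Adding $\Lambda/\mu$ times \eqref{eq:pathwise} to \eqref{eq:displacement} gives
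\[
\Psi(\Theta_{k+1})\le\Psi(\Theta_k)+(1+\Lambda/\mu)\,\alpha_k|\eta_k|,\qquad k<\tau .
\]
We have $\Psi(\Theta_0)\le(1+\Lambda/\mu)\delta_0=\fr/2$, whereas $\Psi>\fr$ outside $B$. Summing over $k<\tau$ shows that $\tau\le m$ forces $\sum_{k<m}\alpha_k|\eta_k|\ind{\tau>k}>\delta_0$. By the inequalities of Markov and Minkowski, and then Lemma~\ref{lem:mse},
\[
\Prb[\tau\le m]^{1/2}\le\frac1{\delta_0}\sum_{k=0}^{m-1}\alpha_k\bigl\|\eta_k\ind{\tau>k}\bigr\|_2\le\frac{2K\alpha\zeta_m}{\delta_0\sqrt\ell}.
\]

\medskip\noindent\emph{Proof of \eqref{eq:rate}.} Let $e_k=\|\Delta(\Theta_k)\ind{\tau>k}\|_2$ and $\omega_k=(m_0/\max(k,m_0))^{\beta/2}$, so that $\omega_k\ge\max(k,1)^{-\beta/2}$. Taking norms in \eqref{eq:pathwise} and using Lemma~\ref{lem:mse} gives
\[
e_{k+1}\le(1-\mu\alpha_k)e_k+\alpha_kK\ell^{-1/2}\omega_k .
\]
Moreover, $\omega_{k+1}\ge(1-\mu\alpha_k/2)\omega_k$. This is clear for $k<m_0$. For $k\ge m_0$, the choice of $m_0$ yields
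\[
\frac{\omega_{k+1}}{\omega_k}=\Bigl(1+\frac1k\Bigr)^{-\beta/2}\ge1-\frac{\beta}{2k}\ge1-\frac{\mu\alpha}{4k^\sigma}\ge1-\frac{\mu\alpha_k}{2}.
\]
Let $R=\delta+2K/(\mu\sqrt\ell)$. Then $e_0\le R\omega_0$, and $e_k\le R\omega_k$ implies
\[
e_{k+1}\le(1-\mu\alpha_k/2)R\omega_k\le R\omega_{k+1}.
\]
Thus $e_m\le R\omega_m$ for all $m$. By Lemma~\ref{lem:contraction}, the left-hand side of \eqref{eq:rate} is at most $\frac\Lambda2e_m^2\le\frac\Lambda2R^2(m_0/m)^\beta$. This proves Proposition~\ref{prop:explicit}. \qed

\subsubsection{Step 4: Combining the Bounds}

Given $\alpha$, $\bar\sigma$, and $\bar\kappa$, the quantity $m_0^\beta$ is bounded over the admissible pairs $(\sigma,\kappa)$. We can therefore choose $\delta\in(0,\delta_0]$ and $\ell_0\ge4\cL^\star$ such that, for all these pairs,
\begin{equation}\label{eq:choice}
c_1(\delta^2+1/\ell_0)\,m_0^\beta\le\sqrt\alpha .
\end{equation}
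Let $V$ be the open ball of radius $\delta$ around $\theta^\star$, and apply Proposition~\ref{prop:explicit} to the process conditioned on $\Theta_0\in V$. Markov's inequality, \eqref{eq:rate}, and the inequality of arithmetic and geometric means give
\begin{align}
\Prb[J(\Theta_m)<J^\star-\epsilon,\ \tau>m]
&\le\bigl(\epsilon^{-1}m^{-(\sigma+\kappa)/2}\bigr)\bigl(\sqrt\alpha\,m^{-\kappa/2}\bigr)\notag\\
&\le\epsilon^{-2}m^{-\sigma-\kappa}+\alpha m^{-\kappa}.\label{eq:inside}
\end{align}
This is dominated by the first and fourth terms of \eqref{eq:main}.

It remains to compare \eqref{eq:escape} with the other terms, using a constant that is free of $(\sigma,\kappa)$. If $\sigma+\kappa\ge3/2$, then \eqref{eq:exponent} gives $\zeta_m\le\sum_{k\ge1}k^{-5/4}\le5$, and so $\Prb[\tau\le m]\le25c_1\alpha^2/\ell$. Otherwise, $\zeta_m\le\sum_{k\le m}k^{-3/4}\le4m^{1/4}\le4m^{1-(\sigma+\kappa)/2}$, and so
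\[
\Prb[\tau\le m]\le\Prb[\tau\le m]^{1/2}\le4\sqrt{c_1}\,\frac{\alpha m^{1-(\sigma+\kappa)/2}}{\sqrt\ell}.
\]
Hence \eqref{eq:main} holds with $c=\max(1,25c_1,4\sqrt{c_1})$.

For the last assertion of the theorem, take $\delta=\min(\delta_0,\exp(-1/\alpha))$ and $\ell_0=\max(4\cL^\star,\exp(2/\alpha))$. For fixed $(\sigma,\kappa)$, the quantity $m_0^\beta$ grows at most polynomially in $1/\alpha$. Therefore \eqref{eq:choice}, and with it \eqref{eq:inside}, holds for all $\alpha\le\bar\alpha$ up to a factor that depends on $(\sigma,\kappa)$ but not on $\alpha$. \qed

\section{An Example on the Order of Quantifiers}\label{sec:example}

This section is not used in the proof. It explains the presence of $\bar\sigma$ and $\bar\kappa$ in Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:example}
There is an MDP satisfying Assumptions~\ref{a:markov}--\ref{a:hessian} such that, for any $\alpha\in(0,1/8]$, no choice of $c$, $V$, and $\ell_0$ makes \eqref{eq:main} hold (i) for a fixed $\sigma$ and all admissible $\kappa$, or (ii) for $\kappa=1$ and all $\sigma\in(2/3,1)$.
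\end{proposition}

\begin{proof}
Take a single state, actions $\{0,1\}$, reward $r(a)=a$, and $\pi(1|\theta)=1/(2+\theta^2)$ on $\Omega=\R$. Then $J(\theta)=1/(2+\theta^2)$, $\cM=\{0\}$, and $J''(0)=-1/2$. The assumptions hold with $x=0$ and $\Phi=\rho=\cL=1$. The update reads
\[
\Theta_{k+1}=\Theta_k\Bigl(1-\alpha_k\frac{2\langle r\rangle_k}{2+\Theta_k^2}\Bigr),\qquad\langle r\rangle_k\in[0,1].
\]
Start from a point $\theta_0\in V$ with $0<|\theta_0|\le1$, and let $\Pi_m=\prod_{k<m}(1-\alpha_k)$. Every trajectory has $|\theta_0|\Pi_m\le|\Theta_m|\le1$, and thus $J^\star-J(\Theta_m)\ge\theta_0^2\Pi_m^2/6$. For $\epsilon=\theta_0^2\Pi_m^2/7$, the left-hand side of \eqref{eq:main} equals $1$. Letting $\ell\to\infty$ in \eqref{eq:main} would then give
\[
1\le c\bigl(49\cL^\star\theta_0^{-4}\Pi_m^{-4}m^{-\sigma-\kappa}+\alpha m^{-\kappa/2}\bigr).
\]
In case (i), this fails for $m=2$ and large $\kappa$. In case (ii), let $\sigma\uparrow1$, so that $\Pi_m$ tends to $\prod_{k=1}^m(1-\alpha/k)\ge(\mathrm{e}m)^{-2\alpha}\ge(\mathrm{e}m)^{-1/4}$. The resulting inequality fails for large $m$.
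\end{proof}

\section{Conclusion}

The step and batch sizes of \citet{CJSS25} make the estimation errors absolutely summable. Their convergence theorem therefore follows from a pathwise stability estimate for gradient ascent and a mean-square bound on the SAGE, and it extends to any estimator that satisfies Lemma~\ref{lem:mse}.

The argument has two limits. It gives the rate $m^{-\sigma/2-\kappa}$ for the mean squared distance to $\cM$, which suffices for the theorem but is weaker than the rate $m^{-\sigma-\kappa}$ stated in an intermediate lemma of the original proof. It also gives no time-uniform escape bound when $5\sigma/4+\kappa/2\le1$, a regime that lies outside the theorem.

\appendix

\section{Proof of Lemma~\ref{lem:contraction}}

Let $\Lambda=\max_{\theta\in B'}|\Hess_\theta J|$. On the compact set $\cM\cap B'$, the Hessian is continuous, negative semidefinite, and of constant rank $n-\fn\ge1$. Its nonzero eigenvalues therefore lie in $[-\Lambda,-2\mu]$ for some $\mu>0$. By uniform continuity, we can choose $\fr>0$, less than half the radius of $B'$, such that $|\Hess_\theta J-\Hess_{\theta'}J|\le\mu$ for all $\theta,\theta'\in B'$ with $|\theta-\theta'|\le\fr$.

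Let $\theta\in B$, let $z$ be any nearest point to $\theta$ in $\cM\cap B'$, and put $w=\theta-z$. Then $|w|=\Delta(\theta)\le\fr$. Since $\nabla J(z)=0$ and $J(z)=J^\star$, Taylor's formula on the segment $[z,\theta]\subset B'$ gives the last two claims, as well as
\[
|\nabla J(\theta)-(\Hess_zJ)w|\le\mu|w| .
\]
As $|z-\theta^\star|\le2\fr$, the point $z$ is interior to $B'$. Its minimality then implies that $w$ is orthogonal to the tangent space $T_z\cM$. Because $\nabla J$ vanishes on $\cM$, this space lies in the kernel of $\Hess_zJ$, and the two coincide since both have dimension $\fn$. Hence $w$ is a combination of eigenvectors with eigenvalues in $[-\Lambda,-2\mu]$. For $\gamma\in[0,1/\Lambda]$, we conclude that
\[
\Delta\bigl(\theta+\gamma\nabla J(\theta)\bigr)\le|w+\gamma\nabla J(\theta)|\le|w+\gamma(\Hess_zJ)w|+\mu\gamma|w|\le(1-\mu\gamma)|w|.
\]
This proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:mse}}

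In this appendix, $\theta$ ranges over $B'$. Constants, including those in $O(\cdot)$, depend only on the MDP, the policy parametrization, and the data in Assumptions~\ref{a:product}--\ref{a:growth} on $B'$.

\subsection{Preliminaries}\label{app:prelim}

Let $W=\cL^{v/2}$ and $\bar b=b/(1-\lambda)$. For a scalar- or vector-valued function $g$ on $\cY$, let $\|g\|_W=\sup_y|g(y)|/W(y)$. The size of $v$ enters only through the inequality $\cL^2\le W$, so $v\ge4$ would suffice. Iterating the drift inequality, and then letting $t\to\infty$ with Fatou's lemma, gives
\begin{equation}\label{eq:moments}
P_\theta^tW^2\le\lambda^tW^2+\bar b,\qquad p_\theta[W^2]\le\bar b .
\end{equation}
Each $p_\theta(y)$ is continuous in $\theta$. By Dini's theorem, along a sequence of finite sets $F$ increasing to $\cY$,
\begin{equation}\label{eq:tight}
\sup_{\theta\in B'}p_\theta(\cY\setminus F)\longrightarrow0 .
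\end{equation}

These facts also justify \eqref{eq:gradient} on $B$. By Assumption~\ref{a:product}, termwise differentiation of the series for $Z$ and $ZJ$ gives
\[
\nabla Z=Z\,p_\theta[G_\theta^\intercal x],\qquad\nabla(ZJ)=Z\,p_\theta[G_\theta^\intercal x\,r+h_\theta],
\]
and the quotient rule yields \eqref{eq:gradient}. The termwise differentiation is valid because the differentiated series converge uniformly on $B'$. Indeed, $Z$ is continuous since $p(s|\cdot)$ and $\rho$ are, both integrands are $O(W)$, and $\sum_{y\notin F}p_\theta(y)W(y)\le(\bar b\,p_\theta(\cY\setminus F))^{1/2}$.

\subsection{Mixing for a Fixed Parameter}

Assumption~\ref{a:drift} gives only entrywise convergence of $P_\theta^t$, so we first pass to the weighted norm. Let
\[
Q_{\theta,t}\,g=P_\theta^tg-p_\theta[g],\qquad\chi_t=\sup\bigl\{\|Q_{\theta,t}\,g\|_W:\theta\in B',\ \|g\|_W\le1\bigr\}.
\]
Since $Q_{\theta,t+t'}=Q_{\theta,t}Q_{\theta,t'}$, we have $\chi_{t+t'}\le\chi_t\chi_{t'}$. We claim that $\Gamma=\sum_{t\ge0}\chi_t$ is finite.

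We may assume that $C\ge1$, so that the entrywise bound also holds at $t=0$. For any finite set $F$,
\begin{align*}
\nu_t(y):=\sum_{y'}|P_\theta^t(y,y')-p_\theta(y')|
&=2\sum_{y'}\bigl(p_\theta(y')-P_\theta^t(y,y')\bigr)_+\\
&\le2p_\theta(\cY\setminus F)+2|F|C\lambda^t\cL(y).
\end{align*}
Let $\|g\|_W\le1$. By the Cauchy--Schwarz inequality, \eqref{eq:moments}, and $\nu_t\le2$,
\[
|Q_{\theta,t}\,g(y)|^2\le\nu_t(y)\bigl(P_\theta^tW^2(y)+p_\theta[W^2]\bigr)\le2\lambda^tW(y)^2+2\bar b\,\nu_t(y).
\]
Use \eqref{eq:tight} to fix $F$ with $4\bar b\,p_\theta(\cY\setminus F)\le1/8$ on $B'$. Dividing by $W(y)^2\ge\cL(y)\ge1$ gives
\[
\chi_t^2\le\tfrac18+\bigl(2+4\bar b|F|C\bigr)\lambda^t .
\]
Thus $(\chi_t)$ is bounded and $\chi_T\le1/2$ for some $T\ge1$. Submultiplicativity now yields $\Gamma\le2T\sup_t\chi_t<\infty$.

\subsection{Batch Averages along the Algorithm}

Let $k(t)$ be the epoch containing $t$, and let $\cG_t$ be the $\sigma$-algebra generated by $\Theta_0,Y_0,\dots,Y_t$. For $t\ge1$, both $\Theta_{k(t)}$ and $\{\tau>k(t)\}$ are $\cG_{t-1}$-measurable. The conditional law of $Y_t$ given $\cG_{t-1}$ is $P_{\Theta_{k(t)}}(Y_{t-1},\cdot)$, even when $t$ is the first time of an epoch. Consequently, $M_t=\E[W(Y_t)^2\ind{\tau>k(t)}]$ satisfies $M_0\le\cL^\star$ and $M_t\le\lambda M_{t-1}+b$, so that $M_t\le\lambda^t\cL^\star+\bar b$. Since $N_k\ge\ell/2\ge2\cL^\star$,
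\begin{equation}\label{eq:batchmoment}
\sum_{t=t_k}^{t_{k+1}-1}M_t\le\frac{\cL^\star}{1-\lambda}+\bar bN_k=O(N_k).
\end{equation}

From now on, fix $k$ and write $\Theta=\Theta_k$. Let $(g_\theta)$ be a measurable family of functions with $\sup_{\theta\in B}\|g_\theta\|_W=O(1)$. For times $t\le t'$ in epoch $k$, the Markov property gives, on $\{\tau>k\}$,
\[
\E\bigl[Q_{\Theta,0}\,g_\Theta(Y_t)^\intercal Q_{\Theta,0}\,g_\Theta(Y_{t'})\bigm|\cG_t\bigr]
=Q_{\Theta,0}\,g_\Theta(Y_t)^\intercal Q_{\Theta,t'-t}\,g_\Theta(Y_t)=O\bigl(\chi_{t'-t}W(Y_t)^2\bigr).
\]
Take expectations, sum over $t'$ and $t$, and use $\Gamma<\infty$ and \eqref{eq:batchmoment}. This gives
\begin{equation}\label{eq:variance}
\E\Bigl[\bigl|\langle g_\Theta\rangle_k-p_\Theta[g_\Theta]\bigr|^2\ind{\tau>k}\Bigr]=O(1/N_k).
\end{equation}

\subsection{The Error of the SAGE}

We work on $\{\tau>k\}$ and drop the subscripts $\Theta$ and $k$. Let $u=(x-p[x],\,r-p[r])$, which takes values in $\R^{d+1}$ and has $p[u]=0$, and let $q=|u|^2$. By Assumption~\ref{a:growth} and \eqref{eq:moments}, each of $f$, $h$, $u$, and $q$ is $O(\cL^2)$. Hence \eqref{eq:variance} applies to all four functions, and their stationary means are $O(1)$.

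The sample covariance in \eqref{eq:sage} can be written as
\[
\overline C=\frac{N}{N-1}\Bigl(\langle f\rangle-(\langle x\rangle-p[x])(\langle r\rangle-p[r])\Bigr).
\]
Since $N\ge2$, subtracting \eqref{eq:gradient} from \eqref{eq:sage} gives
\begin{equation}\label{eq:decomposition}
|\eta|\le|G|\Bigl(2\bigl|\langle f\rangle-p[f]\bigr|+|\langle u\rangle|^2+\frac{2|p[f]|}{N}\Bigr)+\bigl|\langle h\rangle-p[h]\bigr| .
\end{equation}
The term $|\langle u\rangle|^2$ appears to call for a fourth-moment inequality, but it too reduces to \eqref{eq:variance}. Jensen's inequality gives $|\langle u\rangle|^2\le\langle q\rangle$, and therefore
\begin{align*}
|\langle u\rangle|^4&\le p[q]\,|\langle u\rangle|^2+(\langle q\rangle-p[q])\,|\langle u\rangle|^2\\
&\le p[q]\,|\langle u\rangle|^2+\tfrac12(\langle q\rangle-p[q])^2+\tfrac12|\langle u\rangle|^4 .
\end{align*}
It follows that $|\langle u\rangle|^4\le2p[q]\,|\langle u\rangle|^2+(\langle q\rangle-p[q])^2$. Squaring \eqref{eq:decomposition}, and using Assumption~\ref{a:jacobian} and \eqref{eq:variance} for $f$, $h$, $u$, and $q$, we obtain
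\[
\E\bigl[|\eta_k|^2\ind{\tau>k}\bigr]=O(1/N_k).
\]
The lemma now follows from \eqref{eq:schedule}. \qed

\end{document}
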